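# Smoothness Bounds the Variance: Sharp Gradient Bounds for Riemannian Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the gradient of a geodesically $L$-smooth function can be. A complete manifold imposes a limit exactly when it does not split off a line. These are also exactly the manifolds on which smooth stochastic optimization is possible without a variance assumption. On compact symmetric spaces we find all possible gradients: $g$ occurs if and only if the geodesic with initial velocity $g$ is minimizing up to time $2/L$. The proof shows that the Euclidean interpolation inequalities for smooth functions remain sufficient on these spaces, with no loss in $L$. In negative curvature our bounds are dimension free, improve with the curvature, and are sharp for convex functions.

## 1 Introduction

We consider the problem
$$\min_{x\in\mathcal M}\ f(x)\triangleq\mathbb E_\xi[f(x;\xi)],\tag{1}$$
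where $\mathcal M$ is a complete Riemannian manifold and every sample $f(\cdot;\xi)$ is geodesically $L$-smooth on all of $\mathcal M$. The R-SPIDER algorithm of Zhang, Zhang and Sra (2018) finds an $\epsilon$-stationary point with $O(\epsilon^{-3})$ oracle calls, whatever the curvature and diameter. Its analysis inherits a second hypothesis from the Euclidean theory: the stochastic gradients have variance at most $\sigma^2$.

In $\mathbb R^d$ smoothness does not bound the variance, because we can add a random linear function to each sample. On a manifold there may be no linear function to add. Smoothness says that the gradient is nearly parallel, while parallel transport around a loop rotates vectors. A very long gradient would move further than smoothness permits. Closed geodesics give another obstruction, since the function must return to its starting value. This leads to our question.

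> *Which tangent vectors are gradients of $L$-smooth functions? In particular, how much noise does smoothness alone allow in (1)?*

**Contributions.** Our results are as follows.

- Smoothness bounds the gradient at each point if and only if $\mathcal M$ is not a product $\mathbb R\times\mathcal N$. In that case R-SPIDER needs no variance assumption. On such a product, no algorithm can do without one.
- On a compact manifold of diameter $D$ we prove $\|\nabla f\|\le LD/2$. The bound is attained on spheres, rotation groups, and Grassmann, Stiefel and flag manifolds. On every compact symmetric space we determine the whole set of gradients.
- To build the extremal functions we prove an interpolation theorem with constants *independent of dimension and curvature*. On compact symmetric spaces it characterizes the first-order data of smooth functions within a factor $1.5647\ldots$, which is best possible for these inequalities.
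- If the sectional curvature is at most $-a^2$, then $\|\nabla f\|\le5.5L/a$. Thus stronger curvature *improves* the guarantee for R-SPIDER. For convex functions we obtain the sharp bound $L/a$, and the exact set of gradients on every symmetric Hadamard manifold.

Table 1 lists the main cases.

| Manifold | $g$ is the gradient of an $L$-smooth function | Least $\sigma$ implied by smoothness |
|---|---|---|
| $\mathbb R^d$ | always | $\infty$ |
| Unit sphere | iff $\lVert g\rVert\le\pi L/2$ | $\pi L/2$ |
| Grassmann $\mathrm{Gr}(n,p)$, $2p\le n$ | iff $\lVert g\rVert_{\rm op}\le\pi L/4$ | $\pi L\sqrt p/4$ |
| $SO(n)$ | iff $\lVert g\rVert_{\rm op}\le\pi L/2$ | $\frac{\pi L}2\sqrt{2\lfloor n/2\rfloor}$ |
| Stiefel, canonical metric | only if $\lVert g\rVert\le LD/2$ | $LD/2$ |
| Curvature $\le-a^2$ | only if $\lVert g\rVert\le5.5L/a$ | at most $5.5L/a$ |
| Positive definite $X$, convex functions | iff $\lambda_{\max}(X^{-1}g)-\lambda_{\min}(X^{-1}g)\le2L$ | $\infty$ |

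*Table 1: Gradients and noise levels allowed by smoothness. We use the Frobenius metric on $\mathrm{Gr}(n,p)$ and $SO(n)$, and the metric $\operatorname{tr}(X^{-1}UX^{-1}V)$ on positive definite matrices.*

### 1.1 Related Work

**Variance reduction.** The recursive estimator comes from Nguyen et al. (2017) and Fang et al. (2018). Zhang, Zhang and Sra (2018) and Zhou, Yuan and Feng (2018) obtained the $\epsilon^{-3}$ rate on manifolds under bounded variance. Fazla et al. (2026) study Euclidean problems whose variance is assumed to grow at most quadratically, and find the rate $\epsilon^{-4}$ under mean-square smoothness. Our convergence proof is the usual one. What changes is that the geometry supplies the variance bound.

**Smooth functions and curvature.** The closest earlier results concern convex functions. Hamilton and Moitra (2021) and Criscitiello and Boumal (2022) showed that negative curvature forces large condition numbers on large balls. Criscitiello and Boumal (2023, Proposition 13) proved that an $L$-smooth convex function on hyperbolic space has gap at most $4Lr\tanh r$ at distance $r$ from a minimizer. We find the sharp slopes, $L$ with convexity and asymptotically $2L$ without it. We know of no earlier description of the set of gradients.

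**Interpolation.** Wells (1973) and Le Gruyer (2009) characterized the first-order data of $L$-smooth functions on Hilbert space. The same inequalities are used in performance estimation (Taylor et al., 2017). Ilmanen (1993) inserted a $C^{1,1}$ function between a semiconvex and a semiconcave one. Bernard (2010) gave a quantitative Hilbert space version, and Fathi and Zavidovique (2010) gave a version on manifolds without sharp constants.

Our construction borrows the Euclidean idea that convex envelopes preserve semiconcavity (Kirchheim and Kristensen, 2001; Azagra et al., 2018). The new step is Lemma 2, which makes this work without loss on symmetric spaces. Our converse uses a Jacobi field computation familiar from optimal transport. Related statements in Glaudo (2019) and Muşat and Boumal (2025) depend on bounds for the gradient and the curvature.

## 2 Preliminaries

Manifolds are smooth, connected, complete, finite dimensional and without boundary. We write $d$ for distance, $\sec$ for sectional curvature, and $\Gamma_\gamma$ for parallel transport along $\gamma$. The Jacobi operator is $R_vw=R(w,v)v$. We say that $\mathcal M$ *splits off a line* if it is isometric to a product $\mathbb R\times\mathcal N$. We use the standard comparison theorems freely (Petersen, 2006).

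A manifold is *symmetric* if each point $x$ is fixed by an isometry $S_x$ with differential $-I$ at $x$. We need the following facts (Helgason, 1978). The Lie algebra of the isometry group is the sum $\mathfrak k\oplus\mathfrak p$ of the $+1$ and $-1$ eigenspaces of $\mathrm{Ad}(S_x)$. The Killing fields in $\mathfrak k$ vanish at $x$. Those in $\mathfrak p$ have zero covariant derivative at $x$, and we identify $\mathfrak p$ with $T_x\mathcal M$. For $v,w\in\mathfrak p$,
$$\mathrm{Exp}_x(v)=e^vx,\qquad S_xe^v=e^{-v}S_x,\qquad R_wv=-[[v,w],w].\tag{2}$$
The curvature tensor is parallel. A compact symmetric space has $\sec\ge0$ and a compact isometry group.

By a *symmetric quotient* we mean $\widetilde{\mathcal M}/K$ with the submersion metric, where $\widetilde{\mathcal M}$ is compact symmetric and $K$ is a compact group of isometries acting freely. The trivial group is allowed. Stiefel and flag manifolds, with the metrics inherited from $SO(n)$, are examples.

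**Function classes.** Convexity always means convexity along geodesics.

**Definition 1 (Smoothness).** A differentiable $f$ is *$L$-smooth* if every geodesic segment $\gamma$, from $x$ to $y$, satisfies
$$\|\nabla f(y)-\Gamma_\gamma\nabla f(x)\|\le L\,\mathrm{length}(\gamma).\tag{3}$$

By subdivision it suffices to check short segments. Integrating (3) along $t\mapsto\mathrm{Exp}_x(\pm t\nabla f(x))$ up to $t=1/L$ gives
$$\|\nabla f(x)\|^2\le2L\min\{f(x)-\inf f,\ \sup f-f(x)\}.\tag{4}$$

**Definition 2 (Semiconcavity).** A locally bounded $u$ is *$L$-semiconcave* if $u(\gamma(t))-Lt^2/2$ is concave along every unit speed geodesic $\gamma$.

Such a function is locally the sum of a concave and a $C^\infty$ function. Hence it is locally Lipschitz and has a *supergradient* $p$ at every point $y$ (Udrişte, 1994):
$$u(\mathrm{Exp}_yw)\le u(y)+\langle p,w\rangle+\tfrac L2\|w\|^2\quad\text{for all }w.\tag{5}$$

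The next equivalences are standard (see Azagra and Ferrera, 2015). Because the exact constant matters here, Appendix A gives a proof.

**Lemma 1.** *The following are equivalent:*

- *(a) $f$ is $L$-smooth;*
- *(b) $f$ and $-f$ are $L$-semiconcave;*
- *(c) $f$ is locally $C^{1,1}$ and $\|\nabla^2f\|_{\rm op}\le L$ almost everywhere;*
- *(d) $f$ is differentiable and (3) holds along all piecewise smooth curves.*

**Definition 3 (Gradient radius).** Let
$$h(x)=\sup\{\|\nabla f(x)\|:f\text{ is }1\text{-smooth on }\mathcal M\},\qquad h(\mathcal M)=\sup_xh(x).$$

One call to the incremental first-order oracle (IFO) returns $f(x;\xi)$ and $\nabla f(x;\xi)$. As in R-SPIDER, a sample may be evaluated at several points, and stochastic gradients are unbiased.

## 3 Gradients of Smooth Functions

We first decide when $h$ is finite and what this means for optimization. We then compute it.

### 3.1 General complete manifolds

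We keep two of the three assumptions under which R-SPIDER was analyzed for (1).

**Assumption 1 (Smoothness).** Every $f(\cdot;\xi)$ is $L$-smooth.

**Assumption 2 (Bounded objective).** $f(x_0)-\inf f\le\Delta$ for a given $\Delta>0$.

Assumption 1 gives
$$\mathbb E\|\nabla f(x;\xi)-\nabla f(x)\|^2\le\mathbb E\|\nabla f(x;\xi)\|^2\le L^2h(x)^2.\tag{6}$$
Taking $f(\cdot;\xi)=\pm u$ with a random sign shows that no smaller variance bound is valid.

**Theorem 1 (Dichotomy).** *(a) If $\mathcal M$ does not split off a line, then $h$ is finite and $1$-Lipschitz.*

*(b) If $\mathcal M$ splits off a line, then $h\equiv\infty$. Moreover, take any algorithm whose expected number of IFO calls is bounded over the problems satisfying Assumptions 1 and 2. Its output $\hat x$ has $\sup\mathbb E\|\nabla f(\hat x)\|^2\ge2L\Delta$ over these problems.*

*Proof.* See Appendix B. Normalizing functions with ever larger gradients produces an affine function in the limit. ∎

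By (4), returning $x_0$ already achieves $2L\Delta$. So in case (b) oracle calls do not help at all. In case (a) we run R-SPIDER with its large batch sized by a bound $H$ on $h$. Below, $\Gamma_k$ is transport along the step from $x_{k-1}$ to $x_k$.

> **Algorithm 1** R-SPIDER without a variance parameter $(x_0,H,q,\epsilon)$
>
> Set $T=\lceil4L\Delta/\epsilon^2\rceil$. For $k=0,\dots,T-1$:
>
> 1. If $q$ divides $k$, let $v_k$ be the average of $\nabla f(x_k;\xi)$ over $b=\lceil2L^2H^2/\epsilon^2\rceil$ fresh samples.
> 2. Otherwise, let $v_k$ be $\Gamma_kv_{k-1}$ plus the average of $\nabla f(x_k;\xi)-\Gamma_k\nabla f(x_{k-1};\xi)$ over $b_k=1+\lfloor q\|v_{k-1}\|^2/(2\epsilon^2)\rfloor$ fresh samples.
> 3. Set $x_{k+1}=\mathrm{Exp}_{x_k}(-v_k/(2L))$.
>
> Return $\hat x=x_k$ for a uniformly random $k\in\{0,\dots,T-1\}$.

**Theorem 2 (No variance assumption).** *Under Assumptions 1 and 2, Algorithm 1 achieves $\mathbb E\|\nabla f(\hat x)\|^2\le2\epsilon^2$ in both of the following cases.*

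*(a) If $H\ge h(x_0)$ and $q=T$, it makes $O(1+L^2H^2\epsilon^{-2}+L^2\Delta^2\epsilon^{-4})$ calls in expectation.*

*(b) If $H\ge h(\mathcal M)$, $\epsilon\le LH$ and $q=\lceil LH/\epsilon\rceil$, it makes $O(L^2H^2\epsilon^{-2}+L^2H\Delta\epsilon^{-3})$ calls in expectation.*

*Proof.* See Appendix C, which inserts (6) into the argument of Zhang, Zhang and Sra (2018). ∎

### 3.2 Compact manifolds

Comparison with a critical point gives $\|\nabla f\|\le LD$ at once. Our main theorem gives the exact answer.

**Theorem 3 (Exact gradients).** *Let $\mathcal M$ be compact with diameter $D$.*

*(a) Every $L$-smooth $f$ has $\|\nabla f\|\le LD/2$ and $\max f-\min f\le LD^2/4$.*

*(b) On every symmetric quotient both bounds are attained. In particular $h(\mathcal M)=D/2$.*

*(c) If $\mathcal M$ is symmetric, then $g\in T_x\mathcal M$ is the gradient at $x$ of an $L$-smooth function if and only if $t\mapsto\mathrm{Exp}_x(tg)$ is minimizing on $[0,2/L]$.*

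*Proof.* See Appendix D. A shorter competing geodesic produces a closed geodesic along which $f$ cannot be periodic. The extremal functions come from Theorem 4(a). ∎

Thus on a compact symmetric space a gradient step of size at most $2/L$ never passes the cut locus. This is the only restriction on the gradient at a point.

A geodesic with velocity $v$ is minimizing on $[0,1]$ exactly when $\|v\|_{\rm op}\le\pi/2$ on the Grassmannian, and when $\|v\|_{\rm op}\le\pi$ on $SO(n)$. This gives the spectral bounds of Table 1. On any compact manifold, Theorem 2(b) now gives $O((LD/\epsilon)^3)$ calls for $\epsilon\le LD/2$ under Assumption 1 alone.

Next consider finitely many triples $(x_i,f_i,g_i)$ with $f_i\in\mathbb R$ and $g_i\in T_{x_i}\mathcal M$. Put $x_i^\pm=\mathrm{Exp}_{x_i}(\pm g_i/L)$. We say that the data satisfy $(W_L)$ if
$$f_i-f_j+\frac{\|g_i\|^2+\|g_j\|^2}{2L}\le\frac L4\,d(x_i^+,x_j^-)^2\quad\text{for all }i,j,\text{ including }i=j.$$
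In Euclidean space, expanding the square gives the inequalities of Wells. Let
$$\theta=\frac{\pi/2}{\arctan(\pi/2)}=1.5647\ldots$$

**Theorem 4 (Interpolation).** *(a) On a symmetric quotient, if the data satisfy $(W_L)$, then some $L$-smooth $f$ has $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i$.*

*(b) On a compact symmetric space, the data of any $L$-smooth function satisfy $(W_{\theta L})$. On the sphere $S^2$ this fails for every constant smaller than $\theta$.*

*Proof.* Part (a) is proved in Appendix D and part (b) in Appendix E. ∎

### 3.3 Negatively curved manifolds

These manifolds can have infinite diameter and no closed geodesics. The bounds now come from the rotation of vectors around loops.

**Theorem 5 (Negative curvature).** *Let $\dim\mathcal M\ge2$ and let $f$ be $L$-smooth.*

*(a) If $\sec\le-a^2<0$, then $\|\nabla f\|\le5.5L/a$. If $f$ is also convex, then $\|\nabla f\|\le L/a$.*

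*(b) On hyperbolic space of curvature $-1$, we have $2.29<h(\mathcal M)<3.2$. Moreover $|f(x)-f(y)|\le L(2d(x,y)+10)$, and the coefficient $2$ cannot be lowered.*

*Proof.* See Appendix F. ∎

By Theorem 2(b), $O\big(L^2/(a\epsilon)^2+L^2\Delta/(a\epsilon^3)\big)$ calls suffice. No lower bound on the curvature is needed.

A symmetric Hadamard manifold (simply connected, with $\sec\le0$) may contain flat planes. There the right measure of a gradient is $\rho(g)=\|R_g\|_{\rm op}^{1/2}$.

**Theorem 6 (Symmetric Hadamard manifolds).** *On such a manifold, $g$ is the gradient of a convex $L$-smooth function if and only if $\rho(g)\le L$. Every $L$-smooth function, convex or not, has $\rho(\nabla f)\le3.2L$.*

*Proof.* See Appendix G. We apply Theorem 5 on totally geodesic hyperbolic planes. ∎

In particular the bound $L/a$ is sharp. At a positive definite matrix $X$, the nonzero eigenvalues of $R_g$ are the nonzero numbers $-(\lambda_i-\lambda_j)^2/4$, where $\lambda_i$ are the eigenvalues of $X^{-1}g$. This gives the last row of Table 1. On this manifold a variance assumption is therefore needed only for the scalar $\operatorname{tr}(X^{-1}\nabla f(X;\xi))$.

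### 3.4 Gradient-dominated functions

Zhang, Zhang and Sra (2018) also prove linear rates when $f-\min f\le\tau\|\nabla f\|^2$ on all of $\mathcal M$. The gradient radius restricts where this can happen.

**Corollary 7.** *If $h(\mathcal M)<\infty$, every $L$-smooth gradient-dominated function is constant. A homogeneous manifold carries a nonconstant one if and only if it splits off a line.*

*Proof.* The gradient is bounded, so gradient domination bounds $f$ above. By (4), $f-\min f\le2L\tau(\sup f-f)$. Along a maximizing sequence this gives $\sup f=\min f$.

On a homogeneous manifold $h$ is constant, so by Theorem 1 it is bounded unless a line splits off. On $\mathbb R\times\mathcal N$, the function $Lt^2/2$ is an example. ∎

This does not concern gradient domination on a subset, such as a neighborhood of a minimizer.

## 4 Discussion

The rates of R-SPIDER do not depend on curvature, but the class of problems to which they apply does. Among homogeneous manifolds, the variance assumption is redundant exactly where the global gradient domination assumption allows only constants. On the compact matrix manifolds of Table 1, the noise level that smoothness permits is exactly $LD/2$.

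Several questions remain open. We did not determine the pointwise constant for nonconvex functions on hyperbolic space, which lies between $2.29$ and $3.2$. On Stiefel manifolds we found the radius of the set of gradients but not its shape. Theorem 4 is exact for one data point on a symmetric space, and we do not know an exact condition for several points. Finally, we make no claim that the rates in Theorem 2 are optimal on a given manifold.

# Appendix

## A Proof of Lemma 1

Under (a), the derivative of $f$ along a unit speed geodesic is $L$-Lipschitz, which gives (b).

Under (b), apply (5) to $f$ and to $-f$. The two supergradients must be opposite, so $f$ is differentiable and
$$|f(\mathrm{Exp}_yw)-f(y)-\langle\nabla f(y),w\rangle|\le\tfrac L2\|w\|^2.$$
The gradient is locally bounded. Hence in a chart the first-order Taylor remainder is locally uniformly quadratic, which implies that $f$ is locally $C^{1,1}$. At each point of twice differentiability the display bounds the Hessian by $L$. This gives (c).

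Under (c), mollify $f$ in a chart. The mollifications converge in $C^1$. Their Riemannian Hessians have norm at most $L+o(1)$ locally uniformly, because the metric, the Christoffel symbols and $df$ are continuous. Integrate along a curve in the chart, pass to the limit, and concatenate. This gives (d), which contains (a). ∎

## B Proof of Theorem 1

**(a)** By (3), $h(y)\le h(x)+d(x,y)$. It remains to show that $h(x)=\infty$ forces a splitting.

If $h(x)=\infty$, rescaling gives $(1/k)$-smooth functions $u_k$ with $u_k(x)=0$ and $\|\nabla u_k(x)\|=1$. Pass to a subsequence along which $\nabla u_k(x)$ converges. By (3),
$$\|\nabla u_k(y)-\nabla u_j(y)\|\le\|\nabla u_k(x)-\nabla u_j(x)\|+(1/k+1/j)\,d(x,y).$$
So $u_k$ converges locally in $C^1$ to a function $u$ whose gradient is a parallel unit field.

The flow $\Phi_t$ of this field is complete, consists of isometries, and increases $u$ at unit rate. Hence $(t,p)\mapsto\Phi_t(p)$ is an isometry from $\mathbb R\times u^{-1}(0)$ onto $\mathcal M$. This last step is the classical splitting by an affine function (Innami, 1982).

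**(b)** Let $t$ be the coordinate on the line, with $t(x_0)=0$. All multiples of $t$ are $1$-smooth, so $h\equiv\infty$.

Let $N$ bound the expected number of calls, and set $\beta=\sqrt{2L\Delta}$. For $\xi\sim\mathrm{Bernoulli}(\delta)$ define
$$f_\pm(\cdot;\xi)=\tfrac L2t^2\pm\tfrac\beta\delta\,\xi t.$$
The means are $f_\pm=Lt^2/2\pm\beta t$, and both problems satisfy Assumptions 1 and 2. So does the noiseless problem $Lt^2/2$.

Couple the three runs by using the same internal randomness and the same samples. The noiseless run uses at most $N$ samples in expectation and does not depend on their values. With probability at least $1-N\delta$ they are all zero, and then the three outputs agree. At every point $\|\nabla f_+\|^2+\|\nabla f_-\|^2\ge2\beta^2$. So one of the two problems has $\mathbb E\|\nabla f_\pm(\hat x)\|^2\ge(1-N\delta)\,2L\Delta$. Let $\delta\to0$. ∎

## C Proof of Theorem 2

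*First* we bound the error $e_k=v_k-\nabla f(x_k)$. In both cases $H\ge h(x_k)$ whenever $q$ divides $k$, so (6) gives $\mathbb E\|e_k\|^2\le\epsilon^2/2$ at those steps.

At any other step, $e_k-\Gamma_ke_{k-1}$ has conditional mean zero. By (3), its conditional second moment is at most $\|v_{k-1}\|^2/(4b_k)\le\epsilon^2/(2q)$. Hence $\mathbb E\|e_k\|^2\le\epsilon^2$ for all $k$.

*Second*, the mean $f$ is $L$-smooth, so
$$f(x_{k+1})-f(x_k)\le-\frac{\langle\nabla f(x_k),v_k\rangle}{2L}+\frac{\|v_k\|^2}{8L}=\frac{2\|e_k\|^2-2\|\nabla f(x_k)\|^2-\|v_k\|^2}{8L}.$$
Summing gives
$$\sum_{k<T}\mathbb E\big[2\|\nabla f(x_k)\|^2+\|v_k\|^2\big]\le8L\Delta+2T\epsilon^2\le4T\epsilon^2.$$
This proves the accuracy claim.

*Finally*, the same display bounds the expected number of calls by $\lceil T/q\rceil b+2T+4qT$. In case (a) this equals $b+2T+4T^2$. In case (b) we have $b\le2q^2$, so it is at most $2q^2+8qT$. ∎

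## D Proof of Theorems 3 and 4(a)

*First* we show that a midpoint operation preserves semiconcavity with the same constant. Let $\mathcal M$ be compact symmetric. Fix $\delta>0$ below the injectivity radius such that $\|R_v\|_{\rm op}\le\pi^2/4$ whenever $\|v\|\le\delta$. For continuous $u$ define the continuous function
$$\mathcal Au(x)=\min_{\|v\|\le\delta}\Big\{\tfrac12u(\mathrm{Exp}_xv)+\tfrac12u(\mathrm{Exp}_x(-v))+\tfrac L2\|v\|^2\Big\}.$$

**Lemma 2.** *If $u$ is $L$-semiconcave, so is $\mathcal Au$.*

*Proof.* Fix $x$ and a unit vector $\nu\in T_x\mathcal M$, and put $x_s=e^{s\nu}x$. A continuous function of one variable with nonpositive upper symmetric second derivative everywhere is concave. So it suffices to prove
$$\mathcal Au(x_s)+\mathcal Au(x_{-s})-2\mathcal Au(x)\le Ls^2+o(s^2).\tag{7}$$

Let $v$ attain the minimum at $x$. Put $\gamma(t)=\mathrm{Exp}_x(tv)$ and $y=\gamma(1)$. The function $\bar u=\frac12(u+u\circ S_x)$ is $L$-semiconcave, and $\mathcal Au(x)=\bar u(y)+\frac L2\|v\|^2$.

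The isometry $e^{s\nu}$ carries $v$ to a competitor at $x_s$. By (2), its two endpoints are $e^{s\nu}y$ and $e^{s\nu}S_xy=S_xe^{-s\nu}y$. Adding the resulting bounds for $s$ and $-s$ shows that the left side of (7) is at most
$$\bar u(e^{s\nu}y)+\bar u(e^{-s\nu}y)-2\bar u(y).\tag{8}$$

Let $Z$ be the Killing field with flow $e^{s\nu}$, and let $p$ be a supergradient of $\bar u$ at $y$. We have $e^{s\nu}y=\mathrm{Exp}_y\big(sZ+\frac{s^2}2\nabla_ZZ+O(s^3)\big)$. By (5), expression (8) is at most
$$s^2\big(L\|Z(y)\|^2+\langle p,\nabla_ZZ(y)\rangle\big)+O(|s|^3).\tag{9}$$

The restriction $J(t)=Z(\gamma(t))$ is a Jacobi field with $J(0)=\nu$ and $J'(0)=0$. In a parallel frame $J(t)=\cos(tR_v^{1/2})\nu$. By the choice of $\delta$, its norm is nonincreasing on $[0,1]$. Hence $\|Z(y)\|\le1$. Since $\nabla Z$ is skew-symmetric, we also have
$$\langle\nabla_ZZ(y),\dot\gamma(1)\rangle=-\langle J'(1),J(1)\rangle\ge0.$$

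It remains to locate $p$. The point $y$ minimizes $\bar u+\frac L2d(x,\cdot)^2$ on the closed ball of radius $\delta$ about $x$. It is still a local minimizer when $\bar u$ is replaced by its $C^\infty$ majorant from (5), which agrees with $\bar u$ at $y$. The gradient of $\frac12d(x,\cdot)^2$ at $y$ is $\dot\gamma(1)$. The Lagrange condition therefore gives $p=-\lambda\dot\gamma(1)$ for some $\lambda\ge L$.

Thus the inner product in (9) is nonpositive, and (7) follows. ∎

*Second*, we iterate this operation.

**Lemma 3 (Insertion without loss).** *Let $\mathcal M$ be compact symmetric. Suppose $\ell\le u$, where $u$ and $-\ell$ are $L$-semiconcave. Then some $L$-smooth $f$ satisfies $\ell\le f\le u$ and is invariant under every isometry that preserves $u$.*

*Proof.* The operator $\mathcal A$ is monotone and commutes with isometries. Taking $v=0$ gives $\mathcal Au\le u$, and semiconcavity of $-\ell$ gives $\mathcal A\ell=\ell$. So $\mathcal A^ku$ decreases to an invariant function $f$ with $\ell\le f\le u$. By Lemma 2, $f$ is $L$-semiconcave, and hence continuous.

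Passing to the limit in the definition of $\mathcal A$ gives
$$f(x)\le\tfrac12f(\mathrm{Exp}_xv)+\tfrac12f(\mathrm{Exp}_x(-v))+\tfrac L2\|v\|^2\qquad(\|v\|\le\delta).$$
Along a unit speed geodesic, $f+Lt^2/2$ is thus continuous and locally midpoint convex, so it is convex. Hence $-f$ is $L$-semiconcave too, and Lemma 1 applies. ∎

*Proof of Theorem 4(a).* Define
$$u_j=f_j-\frac{\|g_j\|^2}{2L}+\frac L2d(\cdot,x_j^-)^2,\qquad\ell_i=f_i+\frac{\|g_i\|^2}{2L}-\frac L2d(\cdot,x_i^+)^2.\tag{10}$$
For every $z$ we have $d(z,x_i^+)^2+d(z,x_j^-)^2\ge\frac12d(x_i^+,x_j^-)^2$. So $(W_L)$ gives $\ell_i\le u_j$. Set $u=\min_ju_j$ and $\ell=\max_i\ell_i$.

Write $\mathcal M=\widetilde{\mathcal M}/K$. Since $\widetilde{\mathcal M}$ has $\sec\ge0$, half the squared distance to any of its points is $1$-semiconcave, by Toponogov's theorem. The pullback of $\frac12d(\cdot,y)^2$ is the minimum of such functions over the fiber above $y$. So the pullbacks of $u$ and $-\ell$ are $L$-semiconcave and $K$-invariant.

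Lemma 3 gives a $K$-invariant $L$-smooth function between the pullbacks of $\ell$ and $u$. It descends to a function $f$ on $\mathcal M$ with $\ell\le f\le u$. Geodesics of $\mathcal M$ lift to geodesics of the same speed, so $f$ is $L$-smooth by Lemma 1(b).

The case $i=j$ of $(W_L)$ says that $t\mapsto\mathrm{Exp}_{x_i}(tg_i)$ is minimizing on $[-1/L,1/L]$. Hence $\ell_i(x_i)=u_i(x_i)=f_i$, and $f(x_i)=f_i$. By the first variation formula, $g_i$ is a supergradient of $u_i$ at $x_i$. Since $f\le u_i$ with equality there, $\nabla f(x_i)=g_i$. ∎

*Third*, we turn competing geodesics into closed ones. The next lemma is a form of the known reduction of the cut locus to a flat torus (Sakai, 1977). We include a proof by the maximization device of Hunt (1956).

**Lemma 4.** *Let $\mathcal M$ be compact symmetric and $y=\mathrm{Exp}_xv$. There is $w\in T_x\mathcal M$ with $\|w\|=d(x,y)$ such that $t\mapsto\mathrm{Exp}_x(t(v-w))$ has period $1$.*

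*Proof.* Among the shortest vectors $w$ with $\mathrm{Exp}_xw=y$, choose one that maximizes $\langle v,w\rangle$. By (2), $S_y=e^vS_xe^{-v}=e^{2v}S_x$, and likewise $S_y=e^{2w}S_x$. So $\mathrm{Ad}(S_y)$ sends $v$ to $-v$ and $w$ to $-w$, as does $\mathrm{Ad}(S_x)$. Both therefore fix $Y=[v,w]$, and the Killing field $Y$ vanishes at $x$ and at $y$.

The isometries $e^{sY}$ thus permute the shortest vectors from $x$ to $y$. Maximality gives $\langle[Y,w],v\rangle=0$, that is, $\langle R_wv,v\rangle=0$. Since $R_w$ is positive semidefinite, $[Y,w]=-R_wv=0$.

Let $Q$ be an Ad-invariant inner product on the Lie algebra of the compact isometry group. Then $Q(Y,Y)=Q(v,[w,Y])=0$, so $v$ and $w$ commute. Hence $e^{v-w}x=e^{-w}y=x$, which gives the periodicity. ∎

*Finally* we prove the theorem.

*Proof of Theorem 3.* **(a)** Join a minimizer of $f$ to a maximizer by a shortest unit speed geodesic, of length $r\le D$. The derivative of $f$ vanishes at both ends, so it is at most $L\min\{t,r-t\}$ at time $t$. Integration gives $\max f-\min f\le LD^2/4$. By (4), $\|\nabla f\|^2\le L(\max f-\min f)\le L^2D^2/4$.

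**(b)** Let $x$ be the midpoint of a minimizing geodesic of length $D$, and let $g$ be tangent to it with $\|g\|=LD/2$. The single triple $(x,0,g)$ satisfies $(W_L)$, so Theorem 4(a) gives an $L$-smooth $f$ with $\nabla f(x)=g$. All inequalities in the last line of (a) are then equalities at $x$.

**(c)** Suppose the geodesic is minimizing on $[0,2/L]$. Applying the isometry $e^{-g/L}$ shows that it is minimizing on $[-1/L,1/L]$. So $(x,0,g)$ satisfies $(W_L)$, and Theorem 4(a) applies.

Conversely, let $g=\nabla f(x)$ and $v=2g/L$. Take $w$ from Lemma 4 and put $z=v-w$. The function $\varphi(t)=f(\mathrm{Exp}_x(tz))$ has period $1$, and its derivative is $L\|z\|^2$-Lipschitz. Therefore
$$0=\varphi(\tfrac12)-\varphi(-\tfrac12)\ge\varphi'(0)-\tfrac L4\|z\|^2=\tfrac L4\big(2\langle v,z\rangle-\|z\|^2\big)=\tfrac L4\big(\|v\|^2-\|w\|^2\big).$$
Hence $\|v\|\le d(x,\mathrm{Exp}_xv)$, as required. ∎

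## E Proof of Theorem 4(b)

*First* we show that a gradient step is injective. Convolution over the isometry group approximates $f$ in $C^1$ by $C^\infty$ functions that are still $L$-smooth. By continuity it suffices to prove $(W_{1/\eta})$ for such functions and for $0<\eta<1/(\theta L)$.

Let $F(x)=\mathrm{Exp}_x(-\eta\nabla f(x))$. At a given $x$, put $g=\nabla f(x)$ and $A=R_g^{1/2}$. By Theorem 3(c), $\mathrm{Exp}_x(tg)$ has no conjugate point before time $2/L$, so $\|A\|_{\rm op}\le\pi L/2$. The Jacobi equation gives, in a parallel frame,
$$dF_x=\cos(\eta A)-\frac{\sin(\eta A)}A\nabla^2f=\frac{\sin(\eta A)}A\big(A\cot(\eta A)-\nabla^2f\big),$$
where the functions of $A$ are extended continuously to the eigenvalue $0$.

We have $\eta\pi L/2<\arctan(\pi/2)$, and $a\cot(\eta a)$ decreases on $[0,\pi L/2]$. So every eigenvalue of $A\cot(\eta A)$ is at least $\frac{\pi L}2\cot\frac{\eta\pi L}2>L$. Both factors of $dF_x$ are therefore invertible. Since $\mathcal M$ is compact, $F$ is a covering map. It is homotopic to the identity, so it has one sheet.

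*Second*, fix $x$ and let $z$ maximize $f-\frac1{2\eta}d(\cdot,F(x))^2$. Let $w$ be a shortest vector with $\mathrm{Exp}_zw=F(x)$. The first variation formula gives $\nabla f(z)=-w/\eta$, so $F(z)=F(x)$. Hence $z=x$ and $d(x,F(x))=\eta\|\nabla f(x)\|$. We conclude that
$$f\le f(x)-\tfrac\eta2\|\nabla f(x)\|^2+\tfrac1{2\eta}d(\cdot,F(x))^2.$$
Apply this to $f$ and to $-f$. In the notation of (10), with $1/\eta$ in place of $L$, we obtain $\ell_i\le f\le u_j$. Evaluating at a midpoint of $x_i^+$ and $x_j^-$ gives $(W_{1/\eta})$.

*Finally* we prove sharpness. Take $L=1$ on the unit sphere $S^2$, and suppose the data of every $1$-smooth $f$ satisfy $(W_{1/\eta})$. The case $i=j$ gives $2\eta\|g\|\le\pi$ for $g=\nabla f(x)$. Applying (10) to the data at $x$ and any other point $z$ gives $f(z)=\ell_z(z)\le u_x(z)$, with equality at $z=x$. If $f$ is $C^2$ near $x$ and $g\ne0$, comparing Hessians in a unit direction $\nu\perp g$ yields
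$$\nabla^2f(\nu,\nu)\le\|g\|\cot(\eta\|g\|).\tag{11}$$

Let $r$ be colatitude and $\psi$ longitude. Put $f_0=\phi(r)$ with $\phi'(r)=\min\{r,\pi-r\}$. Its Hessian has eigenvalues $\pm1$ and $\phi'\cot r\in[-1,1]$, so $f_0$ is $1$-smooth.

Fix a small $\delta>0$. Choose $x$ with $\psi=0$, and a small neighborhood of $x$ on which $\pi/2-\delta<r<\pi/2$ and $r\cot r<\delta$. Let $0\le\chi\le1$ be a cutoff supported there and equal to $1$ near $x$. Set
$$f=(1-\delta)f_0+(1-2\delta)\,\chi\,\sin^2r\,\frac{1-\cos\omega\psi}{\omega^2}.$$
The Hessian of the second term is $(1-2\delta)\chi\cos(\omega\psi)(\sin r\,d\psi)^2+O(1/\omega)$. Here $\sin r\,d\psi$ is a unit covector orthogonal to $dr$. So $f$ is $1$-smooth for large $\omega$.

At $x$ we have $\|g\|=(1-\delta)r$ and $\nabla^2f(\nu,\nu)\ge1-2\delta$. Letting $\delta\to0$ gives $\eta\le1$ and, by (11), $1\le\frac\pi2\cot\frac{\eta\pi}2$. Hence $1/\eta\ge\theta$. ∎

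## F Proof of Theorem 5

**(a)** Lift $f$ to the universal cover and rescale so that $a=1$.

*First* we transport the gradient around a triangle. Let $g=\nabla f(x)\ne0$, and define $s>0$ by $\cosh s=3+2\sqrt3$. Then $s<2.56$, and the equilateral hyperbolic triangle of side $s$ has angles $\pi/6$.

Put $y=\mathrm{Exp}_x(sg/\|g\|)$. The sphere of radius $s$ about $x$ is connected, and $d(y,\cdot)$ takes the values $0$ and $2s$ on it. So some $z$ has $d(x,z)=d(y,z)=s$. By comparison, all angles of the triangle $xyz$ are at most $\pi/6$.

Transport $n=g/\|g\|$ along $x\to y\to z\to x$. Its angle with each side is constant along that side.

- At $y$, the vector $-n$ points to $x$. So it is within $\pi/6$ of the direction to $z$.
- At $z$, the vector $n$ is within $\pi/6$ of the direction to $y$. So it is within $\pi/3$ of the direction to $x$.
- Back at $x$, the vector $-n$ is within $\pi/3$ of the direction to $z$. So it is within $\pi/2$ of $g$.

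The loop therefore turns $g$ by at least $\pi/2$. By (3), $\sqrt2\|g\|\le3sL$, so $\|g\|<5.5L$.

*Second*, let $f$ be convex and nonconstant, and put $G=\sup\|\nabla f\|<\infty$. For $0<\delta<G$ choose $x$ with $\|\nabla f(x)\|\ge G-\delta$. Let $y$ lie at distance $t$ from $x$ along the geodesic in the direction $\nabla f(x)$. For $s>0$ let $z_\pm=\mathrm{Exp}_y(\pm s\nu)$, where $\nu$ is a unit normal to that geodesic.

Write $r_\pm=d(x,z_\pm)$, and let $\alpha_\pm$ be the angle at $x$ between $y$ and $z_\pm$. Hinge comparison at $y$ gives $r_\pm\ge r_t:=\operatorname{arccosh}(\cosh t\cosh s)\ge t$. Hinge comparison at $x$ gives
$$\cosh s\ge1+\sinh t\,\sinh r_\pm\,(1-\cos\alpha_\pm).$$
For large $t$, convexity therefore yields
$$f(z_\pm)\ge f(x)+(G-\delta)\,r_t\Big(1-\frac{\cosh s-1}{\sinh^2t}\Big).$$
Smoothness gives
$$\tfrac12\big(f(z_+)+f(z_-)\big)\le f(y)+\tfrac L2s^2\le f(x)+Gt+\tfrac L2s^2.$$
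Combine the two bounds and let $\delta\to0$. Then let $t\to\infty$, using $r_t-t\to\log\cosh s$. We get $G\log\cosh s\le Ls^2/2$, and $s\to0$ gives $G\le L$.

**(b)** For the upper bounds we may restrict $f$ to a totally geodesic plane.

*First*, take a circle through $x$ whose radius $r$ has $\cosh r=4/3$. It has length $2\pi\sqrt7/3$ and encloses area $2\pi/3$. By Gauss–Bonnet, transport around it is a rotation by $2\pi/3$. Lemma 1(d) gives $\sqrt3\|\nabla f(x)\|\le2\pi\sqrt7L/3$, so $h<3.2$.

For the lower bound, let $s$ be the signed distance to a totally geodesic hyperplane, and let
$$P=\min_{s>0}(s+\coth s)=\sqrt2+\log(1+\sqrt2)>2.29.$$
Take $f=\phi(s)$ with $\phi'(s)=\max\{P-|s|,0\}$. The eigenvalues of its Hessian are $\phi''$ and $\phi'\tanh s$, and both lie in $[-1,1]$. Its gradient has norm $P$ on the hyperplane.

*Second*, we bound differences of values. In Fermi coordinates about a geodesic, the metric of the plane is $ds^2+\cosh^2s\,dt^2$. The curve $\sinh s=1$ contains pairs of points at every distance, so after an isometry it contains $x$ and $y$. Along this curve, for almost every $t$,
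$$\frac d{dt}\langle\nabla f,\partial_s\rangle=\langle\nabla_{\partial_t}\nabla f,\partial_s\rangle+\tanh s\,\frac{df}{dt}.$$
The first term on the right has absolute value at most $L\cosh s=\sqrt2L$. Also $\tanh s=1/\sqrt2$ and $|t(x)-t(y)|\le d(x,y)$. Integration gives
$$|f(x)-f(y)|\le2L\,d(x,y)+2\sqrt2\sup\|\nabla f\|\le L(2d(x,y)+10).$$

*Finally*, in any dimension let $t$ be the coordinate of the nearest point on a fixed geodesic, and let $s$ be the distance to it. The metric is that of a hyperbolic hyperplane plus $\cosh^2s\,dt^2$. Hence $\nabla^2t=-\tanh s\,(ds\otimes dt+dt\otimes ds)$, which has norm $\tanh s/\cosh s\le1/2$. So $2Lt$ is $L$-smooth and has slope $2L$ along the whole geodesic. ∎

## G Proof of Theorem 6

We use two standard facts about a symmetric Hadamard manifold (Helgason, 1978; Eberlein, 1996).

1. For each unit $\nu\in T_x\mathcal M$ there is a $C^\infty$ Busemann function $B$ with $\nabla B(x)=\nu$. At every point its Hessian is $(-R_{\nabla B})^{1/2}$, and $\nabla B$ is the image of $\nu$ under an isometry.
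2. Every $g\in T_x\mathcal M$ is tangent to a maximal flat. The nonzero eigenvalues of $R_g$ have the form $-\langle\alpha,g\rangle^2$, where $\alpha$ is a restricted root, viewed as a vector tangent to the flat. Each $\alpha$ is tangent to a complete totally geodesic hyperbolic plane of curvature $-\|\alpha\|^2$.

Suppose $g\ne0$ and $\rho(g)\le L$. By the first fact with $\nu=g/\|g\|$, the function $\|g\|B$ is convex, has gradient $g$ at $x$, and has Hessian norm $\rho(g)$ everywhere. For $g=0$ take a constant.

Conversely, let $f$ be $L$-smooth with $g=\nabla f(x)$. Restrict $f$ to the plane of a root $\alpha$ and apply Theorem 5 after rescaling. This gives
$$\frac{|\langle\alpha,g\rangle|}{\|\alpha\|}\le\frac{CL}{\|\alpha\|},$$
with $C=1$ if $f$ is convex and $C=3.2$ in general. Maximizing $|\langle\alpha,g\rangle|$ over the roots yields $\rho(g)\le CL$. ∎
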